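\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Dimension Dependence of Deep Neural Network Super-Convergence for Korobov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ReLU networks of width $N$ and depth $L$ approximate the unit ball of the Korobov space $X^{2,p}([0,1]^d)$ at the rate $(NL)^{-r}$ for every $r<4$, with a constant that depends on $d$. We determine how this constant grows. For $2\le p\le\infty$ and $1\le r<4$, the best constant in the uniform norm is $\beta_p(r)^d$, up to factors polynomial in $d$ and $\log(NL)$. Here $\beta_p(r)$ is the value of a one-dimensional minimax problem. Two thresholds follow. With polynomial constants, the order $3.1$ is attainable and the order $3.2$ is not. If the error is measured relative to the exponentially small radius of the ball, the best order with polynomial constants is exactly $1$. In particular, networks of polynomial size reach any fixed relative accuracy, whereas sparse grids can require $2^{c\sqrt d}$ basis functions.
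\end{abstract}

\section{Introduction}

A deep neural network (DNN) with ReLU activation, width $N$ and depth $L$ can store about $N^2L^2$ bits and read them back \cite{BMM,BHLM}. As a result it approximates functions with $n$ derivatives on $[0,1]^d$ with error about $(NL)^{-2n/d}$ \cite{LSYZ,Siegel}, a phenomenon called \emph{super-convergence}. The exponent deteriorates as $d$ grows, and the usual remedy is to assume mixed smoothness.

\begin{definition}[Korobov space \cite{BG}]
Let $\Omega=[0,1]^d$ and $2\le p\le\infty$. The space $X^{2,p}(\Omega)$ consists of the functions $f$ that vanish on $\partial\Omega$ and satisfy $D^{\bk}f\in L_p(\Omega)$ whenever $\max_jk_j\le2$. Its norm is $|f|_{2,p}=\|\partial_1^2\cdots\partial_d^2f\|_{L_p(\Omega)}$, and its unit ball is $U_{p,d}$. We write
\[
\cE_{p,d}(N,L)=\sup_{f\in U_{p,d}}\inf_\phi\|f-\phi\|_{L_\infty(\Omega)},
\]
where $\phi$ ranges over the ReLU networks of width at most $N$ and depth at most $L$.
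\end{definition}

Networks that reproduce the classical sparse grid rate were constructed in \cite{MD,Suzuki,BB}. Yang and Lu \cite{YL} obtained the rate $(NL)^{-4}$ for $p=\infty$, up to logarithms, and showed that the exponent $4$ is optimal. Li and Zhang \cite{LZ} treated finite $p$ and higher smoothness in the $L_p$ norm, with a constant of size $d^{\mathcal O(d)}$ at smoothness two. A theorem of Yang and Fan \cite{YF} gives
\[
\cE_{p,d}(N,L)\le C_{p,d}(NL)^{-4}(\log N\log L)^{5(d-1)}
\]
for large $N$ and $L$. Bounds that are explicit in $d$ appear in \cite{DN,DNT}; they have the classical order and also contain logarithms raised to a multiple of $d$. Polynomial constants are known for symmetric Korobov functions \cite{LMXY}, and for H\"older balls \cite{Nagler}, where $d$ remains in the exponent.

These results do not determine what a network of a given size achieves on $U_{p,d}$ when $d$ is large. A factor $(\log N\log L)^d$ is itself exponential in $d$. Moreover, the ball is exponentially small. With $q=p/(p-1)$,
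\begin{equation}\label{radius}
\sup_{f\in U_{p,d}}\|f\|_{L_\infty(\Omega)}=\gamma_p^d,\qquad \gamma_p=\tfrac14(q+1)^{-1/q}\in\big[\tfrac18,\tfrac1{\sqrt{48}}\big].
\end{equation}
For $p=\infty$ the zero network already has error $8^{-d}$. So even a bound with a polynomial constant says nothing about networks of subexponential size. Yang and Lu left the dimension dependence of their constants open. We ask a sharper question: \emph{what does each order of convergence cost per dimension?}

\begin{definition}\label{attain}
Put $\Lambda=d\log_2(2dNL)$. A pair $(r,b)$ of positive numbers is \emph{attainable} if there is a polynomial $P$ with positive coefficients such that, for all $d,N,L\in\mathbb N_+$,
\[
\cE_{p,d}\big(P(\Lambda)N,\,P(\Lambda)L\big)\le P(\Lambda)\,b^d\,(NL)^{-r}.
\]
\end{definition}

We answer the question for all $r\ge1$. For $1\le r<4$, the pair $(r,b)$ is attainable if and only if $b\ge\beta_p(r)$ (Theorems \ref{upper} and \ref{lower}). The number $\beta_p(r)$ is a minimax of weighted Schatten norms of the Green operator on $[0,1]$. Estimating it (Theorem \ref{base}) gives three consequences (Corollary \ref{cor}).
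\begin{itemize}
\item The pair $(r,\gamma_p)$ is attainable exactly when $r\le1$. Thus $\varepsilon^{-1}\mathrm{poly}(d,\log\varepsilon^{-1})$ neurons give error $\varepsilon\gamma_p^d$ on the whole ball. No symmetry or coordinate weights are assumed.
\item The pair $(3.1,1)$ is attainable, and $(3.2,1)$ is not.
\item No pair $(4,b)$ is attainable, because $\beta_p(r)\sim16\pi^{-2}(4-r)^{-2}$ as $r\to4$.
\end{itemize}
The first statement cannot be reached by emulating a sparse grid expansion term by term (Proposition \ref{hats}). Our bounds concern the joint dependence on $d$ and $NL$. They do not improve the known logarithmic factors for fixed $d$.

For linear approximation between Hilbert spaces, the analogous question reduces to counting products of singular values \cite{KSU,Krieg}. The closest precedent for the first statement is due to Kunsch \cite{Kunsch}, who showed that random linear information makes uniform approximation tractable in certain periodic Hilbert spaces. Factorization through a Hilbert space also governs the growth of some operator norms of tensor powers \cite{AM}. We find the best such factorization for our problem by combining a change of density, in the spirit of Lewis \cite{Lewis}, with the optimal design argument of Kiefer \cite{Kiefer}. We then turn it into a network by way of tensor trains.

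Section \ref{prelim} collects notation and tools. Section \ref{secbase} defines and estimates $\beta_p(r)$. Section \ref{secupper} constructs the networks, and Section \ref{seclower} proves optimality.

\section{Preliminaries}\label{prelim}

\subsection{Notations}

\textbf{1}. We put $\sigma(t)=\max\{t,0\}$. A $\sigma$-NN is a fully connected network with activation $\sigma$ and arbitrary real weights. Its depth is the number of hidden layers, and its width is the largest size of a hidden layer.

\textbf{2}. The exponents $p\in[2,\infty]$, $q=p/(p-1)$ and $r\in[1,4)$ are fixed. Positive constants $C,c$ depend only on $p$ and $r$, and may change between occurrences.

\textbf{3}. For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean norm of the array of entries. The Schatten norm $\|A\|_{S_a}$ is the $\ell_a$ (quasi-)norm of the singular values, so $S_\infty$ gives the operator norm. We use H\"older's inequality $\|AB\|_{S_c}\le\|A\|_{S_a}\|B\|_{S_b}$, valid for $0<a,b\le\infty$ and $1/c=1/a+1/b$.

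\textbf{4}. The $j$th \emph{cut rank} of $u\in H_1\otimes\dots\otimes H_J$ is its rank as a matrix in $(H_1\otimes\dots\otimes H_j)\otimes(H_{j+1}\otimes\dots\otimes H_J)$. These are the tensor-train ranks of \cite{Oseledets}. A function on $\{0,1\}^J$ is regarded as a tensor with $J$ factors.

\textbf{5}. A bold index denotes a product. For example, $w_{\ba}=\prod_jw_{a_j}$ and $b_{\ba}(\bx)=\prod_jb_{a_j}(x_j)$.

\subsection{Korobov spaces}

Let $G(x,y)=\min\{x,y\}-xy$ and $Gg(x)=\int_0^1G(x,y)g(y)\,dy$. The operator $G$ inverts $-d^2/dx^2$ with zero boundary values. Hence
\[
U_{p,d}=\{G^{\otimes d}g:\|g\|_{L_p(\Omega)}\le1\}.
\]
We have $\|G(x,\cdot)\|_{L_q}=4x(1-x)\gamma_p$, which gives \eqref{radius}. Since $|\partial_xG|\le1$, we also have
\begin{equation}\label{lip}
\|\partial_jf\|_{L_\infty(\Omega)}\le\gamma_p^{d-1}\le8\gamma_p^d\qquad(f\in U_{p,d}).
\end{equation}
The functions $G(x,\cdot)$, $0<x<1$, are linearly independent because their kinks are distinct.

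For $l\ge1$ and odd $i$ with $0<i<2^l$, let $\phi_{l,i}(x)=\sigma(1-|2^lx-i|)$ be the hierarchical hat function. Let $X_\ell=\{i2^{-\ell}:0<i<2^\ell\}$, and let $I_\ell$ be piecewise linear interpolation on $X_\ell\cup\{0,1\}$. For $g\in L_2$, the hierarchical expansion \cite{BG} reads
\begin{equation}\label{faber}
Gg=I_\ell Gg+\sum_{l>\ell}\sum_iv_{l,i}\phi_{l,i},\qquad v_{l,i}=2^{-l-1}\int_0^1g\phi_{l,i}.
\end{equation}
Hats of one level have disjoint open supports. By Cauchy--Schwarz, $\sum_iv_{l,i}^2\le2^{-3l}\|g\|_{L_2}^2$.

Let $\cW$ be the convex set of measurable weights $\rho>0$ on $(0,1)$ such that
\[
\|\rho\|_{L_{p/(p-2)}}\le1,\qquad\int_0^1y^2(1-y)^2\rho(y)^{-1}dy<\infty.
\]
The exponent $p/(p-2)$ means $\infty$ for $p=2$ and $1$ for $p=\infty$. The second condition makes $g\mapsto Gg(x)$ bounded on $L_2(\rho)$. For $\rho\in\cW$, H\"older's inequality gives
\begin{equation}\label{holder}
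\|g\|_{L_2(\rho^{\otimes d})}\le\|g\|_{L_p(\Omega)},\qquad \|h\|_{L_q}^2\le\int_0^1h^2/\rho.
\end{equation}
For positive $h\in L_q$, the second inequality is an equality exactly when $\rho=(h/\|h\|_{L_q})^{2-q}$.

\subsection{Propositions on tensors and ReLU neural networks}

The first proposition replaces an arbitrary tensor by a random tensor of low rank. At each cut we keep the leading singular directions and sketch the others, which is the variance reduction of Hutch++ \cite{Hutch}. Random embeddings were used for entrywise tensor-train approximation in \cite{Budz}.

\begin{proposition}\label{sketch}
Let $H_1,\dots,H_J$ be finite-dimensional Euclidean spaces, $u\in H_1\otimes\dots\otimes H_J$, and $m\ge J$ an integer. There is a random tensor $\tilde u$ with all cut ranks at most $2m$ such that, for every fixed tensor $b$,
\[
\E\langle\tilde u-u,b\rangle^2\le15Jm^{-2}\|u\|^2\|b\|^2.
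\]
\end{proposition}

\begin{proof}
First consider a matrix $V$. Let $P$ project orthogonally onto its $m$ leading left singular vectors, with $P=I$ if $V$ has at most $m$ rows. Then $\|(I-P)V\|_{S_\infty}^2\le\|V\|^2/m$. Let $Z$ have $m$ rows of independent uniform entries $\pm m^{-1/2}$. Define $Sv=(Pv,Z(I-P)v)$, a map into a space of dimension at most $2m$.

For a uniform sign vector $\xi$ and a matrix $D$, the form $\xi^TD\xi$ has mean $\tr D$ and variance at most $2\|D\|^2$. So all matrices $A,B$ of the same shape as $V$ satisfy
\[
\E\langle SA,SB\rangle=\langle A,B\rangle,\qquad\Var\langle SA,SB\rangle\le\frac2m\|(I-P)A\|_{S_\infty}^2\|B\|^2.
\]
Applying this to $(V,B)$, $(V,V)$ and $(B,B)$, and using Cauchy--Schwarz, we get
\begin{equation}\label{onestep}
\Var\langle SV,SB\rangle\le\frac2{m^2}\|V\|^2\|B\|^2,\qquad \E\|SV\|^2\|SB\|^2\le\Big(1+\frac2m\Big)\|V\|^2\|B\|^2.
\end{equation}

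Now set $E_0=\R$, $u_0=u$ and $b_0=b$. At step $j=1,\dots,J$, view $u_{j-1}$ as a matrix in $(E_{j-1}\otimes H_j)\otimes(H_{j+1}\otimes\dots\otimes H_J)$. Build $S_j:E_{j-1}\otimes H_j\to E_j$ from this matrix with fresh signs. Put $u_j=(S_j\otimes I)u_{j-1}$ and $b_j=(S_j\otimes I)b_{j-1}$. Then $\langle u_j,b_j\rangle$ is a martingale, and \eqref{onestep} gives
\[
\E\big(\langle u_J,b_J\rangle-\langle u,b\rangle\big)^2\le\frac{2J}{m^2}\Big(1+\frac2m\Big)^J\|u\|^2\|b\|^2\le\frac{15J}{m^2}\|u\|^2\|b\|^2.
\]
Let $\Sigma_j:H_1\otimes\dots\otimes H_j\to E_j$ be the composition of the first $j$ steps. It does not depend on $b$. The tensor $\tilde u=\Sigma_J^Tu_J$ satisfies $\langle\tilde u,b\rangle=\langle u_J,b_J\rangle$. Since $\Sigma_J$ factors through $\Sigma_j\otimes I$, the $j$th cut rank of $\tilde u$ is at most $\dim E_j\le2m$.
\end{proof}

The second proposition evaluates a tensor of low rank. It combines bit extraction \cite{BMM} with Kronecker substitution, the classical packing of a vector into one integer.

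\begin{proposition}\label{eval}
Let $F:\{0,1\}^J\to\R$ have all cut ranks at most $NL$, and let $0<\epsilon\le1$. There is a $\sigma$-NN $\psi$ with width $J+CN$ and depth $CJL\log_2(2JNL/\epsilon)$ such that $|\psi-F|\le\epsilon\|F\|$ on $\{0,1\}^J$.
\end{proposition}

\begin{proof}
Assume $\|F\|=1$ and put $n=NL$. The span $E_j$ of the functions $F(z_1,\dots,z_j,\cdot)$ has dimension at most $n$. Fixing the value of $z_j$ is a contraction from $E_{j-1}$ to $E_j$. Choosing orthonormal bases and padding with zeros gives $n\times n$ contractions $A_j(0),A_j(1)$ with
\[
F(\bz)=\be_1^TA_J(z_J)\cdots A_1(z_1)\be_1.
\]
Let $S$ be the least power of two with $S\ge4Jn/\epsilon$. With entrywise floors, define integer vectors
\[
\by_0=S^2\be_1,\qquad\by_j=\lfloor SA_j(z_j)\rfloor\,\lfloor\by_{j-1}/S\rfloor.
\]
Let $\epsilon_j=\|S^{-2}\by_j-A_j(z_j)\cdots A_1(z_1)\be_1\|$. If $\epsilon_{j-1}\le1$, then $\epsilon_j\le\epsilon_{j-1}+\sqrt n/S+3n/S$. By induction, $\epsilon_j\le\epsilon$ and $\|\by_j\|\le2S^2$ for all $j$.

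Put $Q=8S^2$. Encode such a vector $\by$ by the $N$ integers
\[
Y_i=\sum_{t=1}^L\big(\by((i-1)L+t)+4S^2\big)Q^{t-1}\in[0,Q^L),\qquad1\le i\le N.
\]
The code is an affine function of $\by$. Both $\by$ and $\lfloor\by/S\rfloor$ are affine functions of the binary digits of the code. Hence, for each value of $z_j$, the code of $\by_j$ is an affine function of the digits of the code of $\by_{j-1}$.

The leading digit of an integer $Y\in[0,2^{t+1})$ is $\sigma(Y-2^t+1)-\sigma(Y-2^t)$. So a layer of width $CN$ can remove one digit from each $Y_i$ and add linear combinations of these digits to $2N$ running sums. After $L\log_2Q$ layers, the sums hold the two candidate codes $Y^0,Y^1$ of $\by_j$. The correct one is
\[
\sigma(Y_i^0-Q^Lz_j)+\sigma\big(Y_i^1-Q^L(1-z_j)\big).
\]
We repeat this for $j=1,\dots,J$, carrying $\bz$ in $J$ further neurons. A last pass through the digits outputs $S^{-2}\by_J(1)$.
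\end{proof}

\section{The Optimal Base of the Exponential}\label{secbase}

In this section we define the constant in our main results and estimate it.

\begin{definition}
For $\rho\in\cW$ and a probability measure $\mu$ on $(0,1)$, let $K_{\rho,\mu}$ be the positive operator on $L_2(\mu)$ with kernel $\int_0^1G(x,y)G(x',y)\rho(y)^{-1}dy$. Set
\[
\Phi(\rho,\mu)=\tr K_{\rho,\mu}^{1/r}\in(0,\infty],\qquad\beta_p(r)=\inf_{\rho\in\cW}\ \sup_\mu\ \Phi(\rho,\mu)^{r/2}.
\]
Equivalently, $\Phi(\rho,\mu)^{r/2}$ is the $S_{2/r}$ norm of $G:L_2(\rho)\to L_2(\mu)$, and is infinite if $G\notin S_{2/r}$.
\end{definition}

\begin{theorem}\label{base}
The function $\beta_p$ is finite and nondecreasing on $[1,4)$. Moreover:

(i) $\beta_p(1)=\gamma_p$, and $\beta_p(r)>\gamma_p$ for $r>1$.

(ii) Let $z=\pi^{-2}\zeta(4/r)^{r/2}$ and $\vartheta=(2-2^{1-4/r})^{1/2}$, where $\zeta$ is the Riemann zeta function. Then $z/\vartheta\le\beta_p(r)\le z\vartheta$.
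\end{theorem}

Upper bounds on $\beta_p(r)$ come from the following lemma.

\begin{lemma}\label{fact}
Let $\rho\in\cW$, and suppose that $Gg=\sum_aw_a^{(r-1)/2}c_a(g)b_a$ pointwise for all $g\in L_2(\rho)$. Here $w_a>0$, and the $c_a$ are linear functionals with $\sum_ac_a(g)^2\le A\|g\|_{L_2(\rho)}^2$. Then
\[
\beta_p(r)^2\le A\Big(\sum_aw_a\Big)^{r-1}\sup_x\sum_ab_a(x)^2.
\]
\end{lemma}

\begin{proof}
The expansion factors $G$ as $L_2(\rho)\to\ell_2\to\ell_2\to L_2(\mu)$, with a diagonal middle factor. Apply H\"older's inequality with the Schatten exponents $\infty$, $2/(r-1)$ and $2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{base}]
Monotonicity follows from that of the Schatten norms, and finiteness from (ii).

(i) Take $\mu$ to be the point mass at $1/2$. Then \eqref{holder} gives $\beta_p(r)\ge\gamma_p$.

For the converse at $r=1$, take $\rho=(G(\frac12,\cdot)/\gamma_p)^{2-q}$. It suffices to show that $\int G(x,\cdot)^2/\rho\le\gamma_p^2$ for every $x$. By symmetry, let $x=(1+t)/2$ with $0\le t<1$. We have $G(\frac12,\frac{1\pm s}2)=(1-s)/4$. The mean of $(G(x,y)/G(\frac12,y))^2$ over the two points $y=(1\pm s)/2$ is
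\[
R(s)=\tfrac12(1-t)^2+\tfrac12\min\Big\{1+t,\ (1-t)\frac{1+s}{1-s}\Big\}^2.
\]
Since $(\frac{1+s}{1-s})^2\le\frac{1+s}{(1-s)^3}=\frac d{ds}\frac s{(1-s)^2}$, we obtain
\[
2\int_0^1R(s)\,ds\le(1-t)^2+(1-t)(1+t)^2+t=2-t^3.
\]
The function $R$ is nondecreasing and $(1-s)^q$ is decreasing. Chebyshev's integral inequality therefore gives
\[
\int_0^1G(x,\cdot)^2/\rho=\gamma_p^2\int_0^1R(s)(q+1)(1-s)^q\,ds\le\gamma_p^2.
\]

For $0<t\le1/2$, let $\mu_t$ have mass $1-t$ at $1/2$ and mass $t$ at $1/4$. By \eqref{holder} and the linear independence of $G(\frac12,\cdot)$ and $G(\frac14,\cdot)$, the eigenvalues of $K_{\rho,\mu_t}$ satisfy
\begin{equation}\label{two}
\lambda_1\ge(1-t)\gamma_p^2,\qquad\lambda_2\ge ct\qquad\text{for all }\rho\in\cW.
\end{equation}
If $r>1$ and $t$ is small, then $((1-t)\gamma_p^2)^{1/r}+(ct)^{1/r}>\gamma_p^{2/r}$. Hence $\beta_p(r)>\gamma_p$.

(ii) Let $s_k(x)=\sqrt2\sin\pi kx$ and $w_k=k^{-4/r}/\zeta(4/r)$, so that $Gs_k=zw_k^{r/2}s_k$. For $0<t<1$, the Poisson kernel shows that $\sum_kt^k\cos2\pi kx$ is smallest at $x=1/2$. The sequence $k^{-4/r}$ is a positive mixture of the sequences $t^k$, by the Gamma integral. Thus
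\[
\sum_kw_ks_k(x)^2\le2\sum_{k\text{ odd}}w_k=\vartheta^2.
\]
Lemma \ref{fact} with $\rho=1$ and $b_k=z\sqrt{w_k}s_k$ gives the upper bound.

For the lower bound, let $\mu$ be Lebesgue measure and $\rho\in\cW$. Define $V:\ell_2\to L_2(\rho)$ by $V\be_k=\sqrt{w_k}s_k$. Then $\|V\|_{S_2}\le\vartheta$, because $\int\rho\le1$. The singular values of $GV$ are $zw_k^{(r+1)/2}$. So $z=\|GV\|_{S_{2/(r+1)}}\le\vartheta\,\Phi(\rho,\mu)^{r/2}$.
\end{proof}

Inserting $\zeta(40/31)=4.042\ldots$ and $\zeta(5/4)=4.595\ldots$, and using the pole of $\zeta$, we find for every $p$ that
\begin{equation}\label{numbers}
\beta_p(3.1)<0.97,\qquad\beta_p(3.2)>1.07,\qquad\beta_p(r)\sim\frac{16}{\pi^2(4-r)^2}\quad(r\to4).
\end{equation}

\section{Super-Convergence Rates with Optimal Dependence on the Dimension}\label{secupper}

This section shows that $(r,\beta_p(r))$ is attainable.

\begin{theorem}\label{upper}
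Let $2\le p\le\infty$ and $1\le r<4$. For any $d,N,L\in\mathbb N_+$ and $f\in U_{p,d}$, there is a $\sigma$-NN $\phi$ with width $C\Lambda^2N$ and depth $Cd^{10/(4-r)}\Lambda^4L$ such that
\[
\|f-\phi\|_{L_\infty(\Omega)}\le\beta_p(r)^d(NL)^{-r}.
\]
Here $\Lambda=d\log_2(2dNL)$, and $C$ depends only on $p$ and $r$.
\end{theorem}

We begin with a converse to Lemma \ref{fact}. It will be raised to the power $d$, so it may lose only a factor $1+\mathcal O(1/d)$. Put $t_l=2^{-(4-r)l/5}$. From now on, $\ell\ge1$ is the least integer such that
\[
\delta:=\sum_{l>\ell}t_l\le1/d.
\]
Then $2^\ell\le Cd^{5/(4-r)}$. Define $\bar\beta$ in the same way as $\beta_p(r)$, but with $\mu$ supported in $X_\ell$. Since $1/2\in X_\ell$, we have $1/8\le\bar\beta\le\beta_p(r)$.

\begin{proposition}\label{expand}
There are $\rho\in\cW$ and an expansion $Gg=\sum_aw_a^{(r-1)/2}c_a(g)b_a$ on $L_2(\rho)$ such that
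\[
\sum_aw_a\le1+\delta,\qquad\sum_ac_a(g)^2\le(1+\delta)\|g\|_{L_2(\rho)}^2,\qquad\sum_ab_a(x)^2\le\bar\beta^2+2\delta.
\]
There are $2^\ell-1$ \emph{coarse} indices, for which $w_a\le1$ and $b_a$ is piecewise linear with knots in $X_\ell$. The other indices are the pairs $(l,i)$ with $l>\ell$. For them, $w_{l,i}\le2^{-l}$ and $b_{l,i}=t_l^{(5-r)/2}\phi_{l,i}$.
\end{proposition}

\begin{proof}
Choose $\rho_0\in\cW$ with $\Phi(\rho_0,\mu)^r\le\bar\beta^2+\delta$ for all $\mu$ on $X_\ell$. Let $E\subset L_2(\rho_0)$ be spanned by the functions $g_x=G(x,\cdot)/\rho_0$, $x\in X_\ell$. Then $Gg(x)=\langle g,g_x\rangle$. The operator $M(\mu)=\sum_x\mu_x\,g_x\otimes g_x$ on $E$ satisfies $\tr M(\mu)^{1/r}=\Phi(\rho_0,\mu)$.

We claim that there are an orthonormal basis $(e_a)$ of $E$ and a positive probability vector $(w_a)$ with
\begin{equation}\label{design}
\sum_aw_a^{1-r}\langle g_x,e_a\rangle^2\le\bar\beta^2+\delta\qquad(x\in X_\ell).
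\end{equation}
For $r=1$ any choice works, since the left side is the value of $\Phi$ at a point mass. For $r>1$, let $\mu$ maximize $\Phi(\rho_0,\cdot)$, and write $M=M(\mu)$ and $\Phi=\tr M^{1/r}$. If $M$ were singular, mixing in a fraction $t$ of the uniform measure would give a value at least $(1-t)^{1/r}\Phi+(c't)^{1/r}$, for some $c'>0$. This exceeds $\Phi$ for small $t$, so $M$ is invertible. Differentiating towards the point mass at $x$ now yields $\langle g_x,M^{1/r-1}g_x\rangle\le\Phi$. Let $(\lambda_a,e_a)$ be the eigenpairs of $M$ and put $w_a=\lambda_a^{1/r}/\Phi$. The left side of \eqref{design} equals $\Phi^{r-1}\langle g_x,M^{1/r-1}g_x\rangle\le\Phi^r$, which proves the claim.

For the coarse indices, set $c_a(g)=\langle g,e_a\rangle_{L_2(\rho_0)}$ and $b_a=w_a^{(1-r)/2}I_\ell Ge_a$. These terms sum to $I_\ell Gg$. By \eqref{design} and convexity, they contribute at most $\bar\beta^2+\delta$ to $\sum_ab_a(x)^2$. For the other indices, set
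\[
w_{l,i}=t_l2^{-l},\qquad c_{l,i}(g)=t_l^{1/2}2^{3l/2}v_{l,i}.
\]
Then $w_{l,i}^{(r-1)/2}c_{l,i}(g)b_{l,i}=v_{l,i}\phi_{l,i}$, as required by \eqref{faber}. These indices contribute at most $\delta$, $\delta\|g\|_{L_2}^2$ and $\delta$ to the three sums. Take $\rho=(\rho_0+\delta)/(1+\delta)$.
\end{proof}

Lemma \ref{fact} now gives $\beta_p(r)^2\le(1+\delta)^r(\bar\beta^2+2\delta)$. Since $\delta\le1/d$ and $\bar\beta\ge1/8$, we have
\begin{equation}\label{compare}
(\bar\beta^2+2\delta)^d\le C\beta_p(r)^{2d},\qquad\bar\beta^d\ge c\,\beta_p(r)^d.
\end{equation}

For $k\ge\ell$, let $\Gamma=\{0,2^{-k},\dots,1-2^{-k}\}^d$ and $J=dk$. We identify $\Gamma$ with $\{0,1\}^J$ by listing the binary digits of $x_1$, then those of $x_2$, and so on, as in the quantized tensor format \cite{Khor}.

\begin{proposition}\label{lowrank}
For any $f\in U_{p,d}$ and any integer $m\ge J$, there is a random function $F$ on $\Gamma$ with all cut ranks at most $2^{\ell+3}(2^\ell+k)m$ such that
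\[
\E|F(\bx)-f(\bx)|^2\le CJ\beta_p(r)^{2d}m^{-2r}\qquad(\bx\in\Gamma).
\]
\end{proposition}

\begin{proof}
Hats of level above $k$ vanish on the grid, so we discard them. Taking tensor powers in Proposition \ref{expand} and using \eqref{holder} and \eqref{compare}, we obtain on $\Gamma$
\[
f=\sum_{\ba}w_{\ba}^{(r-1)/2}c_{\ba}b_{\ba},\qquad\sum_{\ba}c_{\ba}^2\le3,\qquad\sum_{\ba}b_{\ba}(\bx)^2\le C\beta_p(r)^{2d}.
\]
Split the array $(w_{\ba}^{(r-1)/2}c_{\ba})$ as $v+u$, where $v$ keeps the entries with $w_{\ba}\ge m^{-2}$. Then $\|u\|^2\le3m^{2-2r}$.

Write each univariate index as a word $(\tau,\alpha_1,\dots,\alpha_k)$, consisting of a \emph{type} and $k$ digits. A coarse index has a type of its own and zero digits. The type of $(l,i)$ is its level, and its digits are those of $(i-1)2^{-l}$. There are at most $2^\ell+k$ types. Extend $u$ and $(b_{\ba}(\bx))_{\ba}$ by zero to all $d$-tuples of words. Treating $(\tau,\alpha_1)$ as one letter makes them tensors with $J$ factors. Take $\tilde u$ from Proposition \ref{sketch} and define
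\[
F=\sum_{\ba}(v_{\ba}+\tilde u_{\ba})b_{\ba}.
\]
The error bound follows from that proposition.

It remains to bound the rank at the cut after the $s$th digit of $x_j$. Fix the type $\tau$ of $a_j$. Split the digits of $a_j$ and $x_j$ at this cut as $(\alpha',\alpha'')$ and $(x',x'')$. The indices of type $\tau$ form a product set $D'\times D''$, and each has weight at most $1/(|D'||D''|)$. Furthermore,
\begin{equation}\label{split}
b_{a_j}(x_j)=\sum_{\nu=1}^{2^\ell}b'_\nu(\alpha',x')\,b''_\nu(\alpha'',x'')
\end{equation}
for suitable functions $b'_\nu,b''_\nu$. There are three cases.
\begin{itemize}
\item If the type is a level $l>s$, then $b_{a_j}$ is $1_{\{x'=\alpha'\}}$ times a function of $(\alpha'',x'')$.
\item If it is a level $l\le s$, or is coarse with $s\ge\ell$, then $|D''|=1$. For fixed $x'$, the function $b_{a_j}$ is affine in the number represented by $x''$. Two terms suffice.
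\item If it is coarse with $s<\ell$, then $|D'|=|D''|=1$ and $x'$ takes fewer than $2^\ell$ values.
\end{itemize}

Consider the coefficient matrices with rows $(a_1,\dots,a_{j-1},\alpha')$ and columns $(\alpha'',a_{j+1},\dots,a_d)$. The matrix of $\tilde u$ is a submatrix of one of its cut matrices, so it has rank at most $2m$. For $v$, give a row the weight $w_{a_1}\cdots w_{a_{j-1}}/|D'|$ and a column the weight $w_{a_{j+1}}\cdots w_{a_d}/|D''|$. Each family has total weight at most $(1+\delta)^d\le3$. At a nonzero entry of $v$, the product of the two weights is at least $m^{-2}$, so one of them is at least $1/m$. Thus $3m$ rows and $3m$ columns cover all nonzero entries.

The matrix of $v+\tilde u$ therefore has rank at most $8m$. Inserting \eqref{split} and summing over the types proves the rank bound.
\end{proof}

A median will turn this pointwise estimate into a uniform one. Medians of shifted copies were used to repair grid boundaries in \cite{LSYZ}; see \cite{Siegel,Nagler} for versions with $\mathcal O(d)$ copies. Here the same median also removes the random errors.

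\begin{proof}[Proof of Theorem \ref{upper}]
Put $\varepsilon=\frac13\beta_p(r)^d(NL)^{-r}$. Let $k\ge\ell$ be the least integer with $2^k\ge48d(NL)^4$, so that $J\le C\Lambda$. Take $m=C_0JNL$ in Proposition \ref{lowrank}, with an integer constant $C_0$ large enough that $\E|F(\bx)-f(\bx)|^2\le2^{-9}\varepsilon^2$.

For fixed $\bx\in\Gamma$, each of the events $|F(\bx)-f(\bx)|>\varepsilon$ and $\|F-f|_\Gamma\|>2^{J/2}\varepsilon$ has probability at most $2^{-9}$. Outside the second event,
\[
\|F\|\le2^{J/2}(\varepsilon+\gamma_p^d)\le2^{2J}\varepsilon.
\]
Apply Proposition \ref{eval} with $\epsilon=2^{-2J}$ and with $2^{\ell+3}(2^\ell+k)C_0JL$ in place of $L$. We obtain a random network $\psi$ acting on digits, with width $J+CN$ and depth $C4^\ell J^4L$, such that
\begin{equation}\label{prob}
\mathbb P\big(|\psi(\bx)-f(\bx)|>2\varepsilon\big)\le2^{-8}\qquad(\bx\in\Gamma).
\end{equation}

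Let $R=4J+1$ and $h=2^{-k}/R$, and take independent copies $\psi_1,\dots,\psi_R$. For $\bx\in\Omega$ and $1\le i\le R$, define $\bz^i(\bx)\in\Gamma$ by keeping the first $k$ digits of each $\sigma(x_j-ih)$. By \eqref{lip},
\[
|f(\bx)-f(\bz^i(\bx))|\le16d\,2^{-k}\gamma_p^d\le\varepsilon.
\]
The tuple $(\bz^1(\bx),\dots,\bz^R(\bx))$ depends only on the integers $n_j=\lfloor x_j/h\rfloor$. It therefore takes at most $(R2^k+1)^d\le2^{3J}$ values. For one such tuple, \eqref{prob} shows that at least $R/4$ of the errors $|\psi_i(\bz^i)-f(\bz^i)|$ exceed $2\varepsilon$ with probability at most $2^R2^{-2R}$. Since $2^{3J-R}<1$, we can fix the copies so that this happens for no $\bx\in\Omega$.

The digits of $y=\sigma(x_j-ih)$ are computed by $k$ successive comparisons and subtractions. For a comparison we use $(\sigma(t+h)-\sigma(t))/h$, which equals $1_{\{t\ge0\}}$ outside $(-h,0)$. All digits are correct unless $y\in(\nu2^{-k}-h,\nu2^{-k})$ for some integer $\nu$. This requires $n_j-i\equiv-1\pmod R$. So, for each $\bx$, at most $d<R/4$ copies receive incorrect digits.

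More than half of the $R$ outputs are thus within $3\varepsilon$ of $f(\bx)$, and so is their median $\phi(\bx)$. A sorting network computes the median with width and depth $CR$. The total width is at most $CR(J+N)\le C\Lambda^2N$. The total depth is at most $C4^\ell J^4L\le Cd^{10/(4-r)}\Lambda^4L$.
\end{proof}

For $r=1$, Theorem \ref{upper} reaches any fixed fraction of the radius $\gamma_p^d$ with polynomially many neurons. Expansions in the hierarchical basis cannot do this, even when the terms are chosen for the target function.

\begin{proposition}\label{hats}
Let $f_0=\prod_jx_j(1-x_j)/2\in U_{\infty,d}$, and let $\psi$ be a linear combination of $n$ functions $\prod_j\phi_{l_j,i_j}(x_j)$. If $\|f_0-\psi\|_{L_\infty(\Omega)}\le8^{-d}/4$ and $d$ is large, then $n\ge2^{c\sqrt d}$.
\end{proposition}

\begin{proof}
Let $k=\lfloor\log_2n\rfloor+1$. We may assume $k\le d/4$. Divide $\Omega$ into $2^d$ cubes of side $1/2$. A term with $l_j\ge2$ for at least $k$ coordinates is nonzero on at most a fraction $2^{-k}$ of them. Hence all such terms vanish on some cube, which by reflection we take to be $[\frac12,1]^d$.

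Let $t=1/(2\sqrt d)$ and $x_j=(1+t\xi_j)/2$ with $\xi\in\{0,1\}^d$, and write $|\xi|=\sum_j\xi_j$. Since $\phi_{1,1}(x_j)=(1-t)^{\xi_j}$, the function $8^d\psi(\bx)(1-t)^{-|\xi|}$ is a polynomial in $\xi$ of degree at most $k$. Its average over $|\xi|=s$ is a polynomial $P(s)$ of degree at most $k$. As $8^df_0(\bx)=(1-t^2)^{|\xi|}\in[\frac34,1]$, we have
\[
\tfrac12\le(1-t)^sP(s)\le\tfrac54\qquad(s=0,\dots,d).
\]
Put $\Delta=\lfloor d/(2k)\rfloor$, and express $P(2k\Delta)$ by Lagrange interpolation at $0,\Delta,\dots,k\Delta$. The absolute values of the coefficients sum to at most $(4k)^k/k!\le(4e)^k$. Therefore $e^{\sqrt d/8}\le(1-t)^{-k\Delta}\le\frac52(4e)^k$, which gives $k\ge c\sqrt d$.
\end{proof}

\section{Optimality of the Dependence on the Dimension}\label{seclower}

We now show that the factor $\beta_p(r)^d$ is sharp up to a polynomial, whatever the ratio of width to depth.

\begin{theorem}\label{lower}
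Let $2\le p\le\infty$, $1\le r<4$ and $A>0$. For every sufficiently large $d$ there is $M\in[d^A,2^{d^2}]$ such that
\[
\cE_{p,d}(N,L)\ge d^{-11}\beta_p(r)^dM^{-r}\qquad\text{whenever }NL\le M.
\]
\end{theorem}

The first step exchanges the infimum and the supremum in the definition of $\bar\beta$. For finitely supported $\mu$, put $B(\mu)=\inf_{\rho\in\cW}\Phi(\rho,\mu)^{r/2}$.

\begin{proposition}\label{dual}
(i) Some probability measure $\mu$ on $X_\ell$ has $B(\mu)=\bar\beta$.

(ii) Let $\mu$ have $s$ atoms in $(0,1)$. The infimum $B=B(\mu)$ is attained at some $\rho$. The singular values of $G:L_2(\rho)\to L_2(\mu)$ are $Bw_a^{r/2}$ for a positive probability vector $(w_1,\dots,w_s)$. The corresponding orthonormal functions $e_a\in L_2(\rho)$ satisfy
\[
\Big\|\Big(\sum_aw_ae_a^2\Big)^{1/2}\Big\|_{L_p}=1.
\]
\end{proposition}

\begin{proof}
Let $\bk(y)=(\sqrt{\mu_x}\,G(x,y))_x$, where $x$ runs over the atoms. In the natural orthonormal basis, $K_{\rho,\mu}$ is the positive definite matrix $K=\int\bk\bk^T/\rho$.

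(i) We use Fan's minimax theorem \cite{Fan}. It allows the exchange for a real function that is concave and continuous on a compact convex set in one variable, and convex on a convex set in the other.

The function $\Phi(\rho,\mu)=\tr M(\mu)^{1/r}$ is concave and continuous in $\mu$, because the operator $M(\mu)$ from Proposition \ref{expand} is linear in $\mu$. For convexity in $\rho$, note that
\[
\langle v,K^{-1}v\rangle=\inf\Big\{\int g^2\rho:\int g\bk=v\Big\}
\]
is an infimum of linear functions of $\rho$. So $K^{-1}$ is concave in $\rho$ in the matrix order. The function $W\mapsto\tr W^{-1/r}$ is convex and decreasing on positive definite matrices. Hence $\Phi$ is convex in $\rho$.

(ii) For a positive definite matrix $Y$ of trace one, let $h_Y=\langle\bk,Y^{1-r}\bk\rangle^{1/2}$. Apply H\"older's inequality to $K^{1/2}=Y^{(r-1)/2}\cdot Y^{(1-r)/2}K^{1/2}$. It gives
\[
\Phi^r\le\tr(Y^{1-r}K)=\int h_Y^2/\rho,
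\]
with equality for $Y=K^{1/r}/\Phi$. The function $h_Y$ is comparable to $y(1-y)$, so the weight giving equality in \eqref{holder} belongs to $\cW$. Consequently $B=\inf_Y\|h_Y\|_{L_q}$.

For $r=1$, $h_Y$ does not depend on $Y$. For $r>1$, linear independence of the entries of $\bk$ shows that $\|h_Y\|_{L_q}\to\infty$ as $Y$ becomes singular. In both cases the infimum is attained, and the associated weight $\rho$ minimizes $\Phi$.

Fix this $\rho$ and now take $Y=K^{1/r}/\Phi$, with eigenvalues $w_a$. The eigenvalues of $K$ are then $B^2w_a^r$. With $\kappa=(\sum_aw_ae_a^2)^{1/2}$, the singular value decomposition of $\bk/\rho$ gives $h_Y=B\rho\kappa$. Moreover,
\[
B^2\le\|h_Y\|_{L_q}^2\le\int h_Y^2/\rho=B^2.
\]
The equality case of \eqref{holder} forces $\rho=(h_Y/B)^{2-q}$. Thus $\kappa=(h_Y/B)^{q-1}$, which has $L_p$ norm one.
\end{proof}

This bound on the square function lets us pass from $L_2(\rho)$ back to $L_p$ with no exponential loss.

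\begin{proposition}\label{packing}
In the setting of Proposition \ref{dual}(ii), let $T\subset\{1,\dots,s\}^d$ have $n\ge1$ elements, and suppose that $w_{\ba}\ge\theta/n>0$ on $T$. Then $U_{p,d}$ contains at least $\exp(n/32)$ functions whose mutual distances in $L_2(\mu^{\otimes d})$ are at least
\[
\varepsilon=\tfrac14\theta^{(r+1)/2}B^dn^{-r/2}.
\]
In particular, $\varepsilon\le2\gamma_p^d$.
\end{proposition}

\begin{proof}
The function $h=(\frac\theta n\sum_{\ba\in T}e_{\ba}^2)^{1/2}$ is at most $\kappa^{\otimes d}$. So $\|h\|_{L_p}\le1$, while $\|h\|_{L_2(\rho^{\otimes d})}^2=\theta$. For $\xi\in\{\pm1\}^T$ define
\[
g_\xi=h\,\operatorname{sgn}\Big(\sum_{\ba\in T}\xi_{\ba}e_{\ba}\Big),\qquad c_\xi=\theta^{-1/2}\big(\langle g_\xi,e_{\ba}\rangle\big)_{\ba\in T}.
\]
Then $G^{\otimes d}g_\xi\in U_{p,d}$, and $\|c_\xi\|\le1$ by Bessel's inequality. For uniform $\xi$, Khintchine's inequality $\E|\sum_a\xi_at_a|\ge\frac12(\sum_at_a^2)^{1/2}$ gives $\E\langle\xi,c_\xi\rangle\ge\sqrt n/2$.

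Let $\mathcal C$ be a maximal $\frac14$-separated subset of $\{c_\xi\}$. By the subgaussian maximal inequality,
\[
\frac{\sqrt n}2\le\frac{\sqrt n}4+\E\max_{c\in\mathcal C}\langle\xi,c\rangle\le\frac{\sqrt n}4+\sqrt{2\ln|\mathcal C|}.
\]
Hence $\ln|\mathcal C|\ge n/32$. The singular values of $G^{\otimes d}$ indexed by $T$ are at least $B^d(\theta/n)^{r/2}$, which gives the separation. The last assertion follows from \eqref{radius}, since $|\mathcal C|\ge2$.
\end{proof}

The \emph{pseudo-dimension} of a class of functions $\phi$ is the VC-dimension of the sets $\{(\bx,t):\phi(\bx)>t\}$.

\begin{lemma}[\cite{BHLM}]\label{pdim}
A ReLU architecture with $W$ parameters and depth $L$ has pseudo-dimension at most $CWL\ln W$. In particular, the $\sigma$-NNs on $\R^d$ with width $N$ and depth $L$ have pseudo-dimension at most $CdN^2L^2\ln(2dNL)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{lower}]
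We first choose data for Proposition \ref{packing} such that, for large $d$,
\begin{equation}\label{data}
s\le d^C,\qquad B^d\ge c\,\beta_p(r)^d,\qquad\theta\ge\frac c{d\ln d},\qquad n\ge d^{2A+4}.
\end{equation}

If $r>1$, take $\mu$ from Proposition \ref{dual}(i). The first two conditions follow from the choice of $\ell$ and \eqref{compare}. The indices with $w_{\ba}\ge s^{-d}/2$ have total weight at least $1/2$. They fall into at most $d\ell+2$ classes, in each of which the weights differ by at most a factor two. The heaviest class $T$ admits $\theta=1/(4d\ell+8)$. Finally, $\varepsilon\le2\gamma_p^d$ and $\beta_p(r)>\gamma_p$ force $n$ to grow exponentially in $d$.

If $r=1$, take $\mu=\mu_{1/d}$ from \eqref{two}. Here $B^2=\lambda_1+\lambda_2\le\beta_p(1)^2=\gamma_p^2$. So $B^d\ge\gamma_p^d/2$, $w_1\ge1-1/d$ and $w_2\ge c/d$. Let $T$ consist of the indices with exactly $A'=\lceil2A\rceil+5$ entries equal to $2$. Then $n=\binom d{A'}$, and $nw_{\ba}$ is bounded below on $T$ by a positive number independent of $d$. This proves \eqref{data}.

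Put $M=\sqrt n/d^2$. Since $n\le s^d$, we have $d^A\le M\le2^{d^2}$ for large $d$. Suppose that $NL\le M$ and $\cE_{p,d}(N,L)<\varepsilon/4$. Approximate each function from Proposition \ref{packing} to within $\varepsilon/4$. The resulting networks are bounded by $2\gamma_p^d$ on $\Omega$. Any two of them differ by more than $\varepsilon/2$ at some atom of $\mu^{\otimes d}$. They therefore cut out distinct subsets of
\[
Z=(\operatorname{supp}\mu)^d\times\big(\tfrac\varepsilon4\mathbb Z\cap[-2\gamma_p^d,2\gamma_p^d]\big).
\]
By \eqref{data}, $\ln(|Z|+1)\le Cd\ln d$. By Lemma \ref{pdim}, the pseudo-dimension $V$ is at most $CM^2d^2\ln d$. The Sauer--Shelah lemma bounds the number of subsets by $(|Z|+1)^V$. Hence
\[
\frac n{32}\le CM^2d^3\ln^2d=\frac{Cn\ln^2d}d,
\]
which is false for large $d$. We conclude that
\[
\cE_{p,d}(N,L)\ge\frac\varepsilon4\ge c\,(d\ln d)^{-5/2}d^{-8}\beta_p(r)^dM^{-r}\ge d^{-11}\beta_p(r)^dM^{-r}.\qedhere
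\]
\end{proof}

\begin{corollary}\label{cor}
Let $2\le p\le\infty$. For $1\le r<4$, the pair $(r,b)$ is attainable if and only if $b\ge\beta_p(r)$. In particular:

(i) $(r,\gamma_p)$ is attainable if and only if $r\le1$;

(ii) $(r,1)$ is attainable for $r\le3.1$, and is not attainable for $r\ge3.2$;

(iii) no pair $(r,b)$ with $r\ge4$ is attainable.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{upper}. Conversely, let $(r,b)$ be attainable with the polynomial $P$. There is $a>0$ such that $P(\Lambda)\le d^a$ whenever $d\ge2$ and $NL\le2^{d^2}$. Take $M$ from Theorem \ref{lower} with $A=2a$, and put $N=1$ and $L=\lfloor Md^{-2a}\rfloor$. Then
\[
d^{-11}\beta_p(r)^dM^{-r}\le d^ab^d(2d^{2a})^rM^{-r}
\]
for all large $d$, so $b\ge\beta_p(r)$. Decreasing $r$ preserves attainability. The three consequences therefore follow from Theorem \ref{base}(i) and \eqref{numbers}.
\end{proof}

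\section{Conclusion}

For uniform approximation of Korobov functions by DNNs, the order $r\in[1,4)$ costs exactly a factor $\beta_p(r)$ per dimension. At $r=1$ this factor equals the rate at which the unit ball shrinks, so DNNs avoid the curse of dimensionality even for the relative error. Every higher order has an exponential cost relative to the radius. At an order between $3.1$ and $3.2$, that cost also outweighs the smallness of the ball.

Several questions remain. We have not optimized the polynomial factors, and we have no closed form for $\beta_p(r)$ when $r>1$. Our networks use large weights and do not control derivatives. It would be interesting to find the optimal base for the $H^1$ norm, where the limiting order is $2$.

\end{document}
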